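# Minimax rates for clusterwise functional linear regression with covariate-dependent errors and memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusterwise functional linear regression is often fitted by combining K-means with M-estimation, in the hope that the errors need only be centred. We determine what can be achieved under such a condition. The predictor is a fully observed Gaussian process, the slopes are separated, and the number of groups is unknown. The error laws and membership probabilities may depend arbitrarily on the predictor, subject to a centring and curvature condition for a convex loss, a uniform tail bound, and a lower bound on the probabilities. For sub-Gaussian errors, the minimax rates are $n^{-1/(2+\kappa)+o(1)}$ for the intercepts and $n^{-(2b-1)/\{2a+4b+\kappa(a+2b-1)\}+o(1)}$ for the slopes. Here $a$ and $b$ are the Hall–Horowitz indices and $\kappa$ is an explicit noise-to-separation ratio. We also find the sharp exponents for all Weibull-type tails, and the exact logarithmic rates for polynomial tails. The upper bounds come from one K-means step applied only to curves of high leverage. The number of groups is selected consistently. The usual least-squares K-means estimator and its information criterion can be inconsistent even for independent normal errors.

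*Keywords:* Identification at infinity; M-estimation; Minimax rate; Subgroup analysis

## 1. Introduction

Functional linear regression links a scalar outcome to a curve through one coefficient function. One function is not enough when the subjects fall into unrecorded subgroups. Li et al. (2021) give the example of cognitive scores regressed on white matter profiles, with subgroups defined by disease status. In such a study the curve may also carry information on the subgroup, and on the spread and skewness of the score. There is seldom a credible model for these effects.

We therefore consider independent copies of $(X,Y)$ satisfying

$$
Y=\mu_Z+\int_{\mathcal T}X(t)\beta_Z(t)\,dt+\epsilon,\qquad E\{\psi(\epsilon)\mid X,Z\}=0. \tag{1}
$$

The label $Z\in\{1,\dots,K\}$ is unobserved, $K$ is unknown, and $\psi$ is the derivative of a convex loss $\phi$. This covers mean, quantile and Huber regression. We model neither $P(Z=k\mid X)$ nor the law of $\epsilon$ given $(X,Z)$.

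With scalar predictors, clusterwise regression goes back to the partitioning method of Späth (1979) and the likelihood method of DeSarbo and Cron (1988). Theory for unknown error laws has relied on further structure. Hunter and Young (2012), Kitamura and Laage (2018) and Ma et al. (2021) use independence of errors and predictors within groups, and the last obtain root-$n$ estimators. Butucea et al. (2017) allow dependence, for two groups with symmetric errors. Wu and Yao (2016) propose mixtures of quantile regressions. Chen et al. (2014) allow arbitrary noise for two groups, with an error bound proportional to the noise level.

The closest observations are in Kitamura and Laage (2018, Sections 1 and 3). They note that conditional mean restrictions alone do not identify a regression mixture. They also mention, without pursuing it, that covariates with large support permit identification at infinity. That idea, and the fact that it leads to tail-dependent rates, are familiar from selection models (Chamberlain, 1986; Andrews and Schafgans, 1998; Khan and Tamer, 2010). We know of no minimax theory for (1), even with a scalar predictor.

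For functional predictors, Yao et al. (2010) prove consistency under a parametric error density. Li et al. (2021) avoid such a density by minimizing the total loss over partitions. They state that a Bayesian information criterion (BIC) finds $K$, that the intercepts converge at rate $n^{-1/2}$, and that the slopes converge at the rate of Hall and Horowitz (2007). Proposition 1 below shows that these conclusions fail when the groups overlap. The cause is the classification bias studied by Bryant and Williamson (1978). Their question, how well the groups can be estimated without a model for the errors, thus remains to be answered.

We answer it for a fully observed Gaussian predictor, under Assumptions 1–5 below. First, we give a consistent estimator of $K$. Second, we prove matching upper and lower bounds for the intercepts and slopes, in the worst case over the unknown $K$. They match in the exponent for Weibull-type tails and up to constants for polynomial tails. For sub-Gaussian errors, the signal-to-noise ratio enters the exponent of $n$, and no estimator attains the classical exponents uniformly. Third, we show that hard assignment is optimal once it is confined to suitable extreme curves. The procedure needs no knowledge of the tails or the separation, except for one refinement used for slopes under polynomial tails.

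Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2. Estimation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. Let $\Sigma$ be the covariance operator of $X$, with eigenpairs $(\lambda_j,\varphi_j)$. Put $\langle g,h\rangle_\Sigma=\langle g,\Sigma h\rangle$, with norm $\|\cdot\|_\Sigma$. The eigenvalues decay like $j^{-a}$ and the slope coefficients at least like $j^{-b}$. Set

$$
s=\frac{a+2b-1}{2},\qquad \omega=\frac{2b-1}{a+2b-1}.
$$

For convenience the sample has size $3n$ and is split into three equal parts. The first part gives $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$, with eigenpairs $(\hat\lambda_j,\hat\varphi_j)$. Let $\Pi_m$ be the orthogonal projection onto $V_m=\mathrm{span}(\hat\varphi_1,\dots,\hat\varphi_m)$.

**Step 1 (screening, second part).** Let $T=\lfloor(\log n)^{1/3}\rfloor$ and

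$$
\mathcal G=\Big\{\sum_{j\le T}c_j\hat\lambda_j^{-1/2}\hat\varphi_j:\ c_j\in T^{-2}\mathbb Z,\ |c_j|\le T\Big\}.
$$

Retain $\beta\in\mathcal G$ if the following holds for every nonzero $v\in\mathcal G$: among subjects with $\langle X_i,v\rangle\ge T\|v\|_{\hat\Sigma}$, a fraction at least $1/\log T$ satisfy $|Y_i-\langle X_i,\beta\rangle|\le T^{1/4}$. Choose a maximal set of retained candidates whose pairwise $\hat\Sigma$-distances exceed $T^{-1/4}$. Its size is $\hat K$, and its elements $\tilde\beta_1,\dots,\tilde\beta_{\hat K}$ are the pilot slopes. This screening is in the spirit of list-decodable regression (Karmalkar et al., 2019).

**Step 2 (one K-means step, third part).** Fix $k$, and let

$$
W=\mathrm{span}\{\tilde\beta_k-\tilde\beta_j:j\ne k\},\qquad D(v)=\min_{j\ne k}|\langle v,\tilde\beta_k-\tilde\beta_j\rangle_{\hat\Sigma}|.
$$

Let $v_0$ maximize $D$ on the $\hat\Sigma$-unit sphere of $W$, and complete it to a $\hat\Sigma$-orthonormal basis $v_0,\dots,v_q$ of $W$. Define

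$$
R=\{x:\ \tau\le|\langle x,v_0\rangle|\le\tau+1,\quad |\langle x,v_l\rangle|\le1\ \text{ for }1\le l\le q\}. \tag{2}
$$

Let $N$ range over the powers of two between $\log\log n$ and $n\exp\{-(\log n)^{3/4}\}$. For each $N$, take $\tau=\tau_N$ to be the upper $N/n$ quantile of the standard normal law, and put $m=\lceil N^{1/(2s)}\rceil$ and $m'=\lceil N^{1/(2s+1)}\rceil$. Let $A_i=1$ if $j=k$ minimizes $|Y_i-\langle X_i,\tilde\beta_j\rangle|$, and $A_i=0$ otherwise. Compute

$$
(\hat\mu_{k,N},\bar\beta_{k,N})\in\mathop{\rm argmin}_{\mu\in\mathbb R,\ \beta\in V_m+W}\ \sum_{i:X_i\in R}A_i\,\phi(Y_i-\mu-\langle X_i,\beta\rangle), \tag{3}
$$

and set $\hat\beta_{k,N}=\Pi_{m'}\bar\beta_{k,N}$.

**Step 3 (choice of $N$).** We use the method of Lepski (1991), with thresholds

$$
\vartheta_N^\mu=N^{-1/2}\log^3N,\qquad \vartheta_N^\beta=N^{-(2b-1)/(2a+4b)}\log^3N.
$$

Let $\hat\mu_k=\hat\mu_{k,N}$ for the largest $N$ such that $|\hat\mu_{k,N}-\hat\mu_{k,M}|\le2\vartheta^\mu_M$ at all grid points $M<N$. Define $\hat\beta_k$ in the same way from $\|\cdot\|$ and $\vartheta^\beta$. Write $\hat{\mathcal A}=\{\hat\mu_k\}$ and $\hat{\mathcal B}=\{\hat\beta_k\}$.

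These steps use only $\phi$, $a$ and $b$. They screen $n^{o(1)}$ candidates and solve $O(\log n)$ convex regressions per group. Under polynomial tails, a further step with quasi-polynomial cost improves the slopes. It uses the indices $\gamma$ and $p$ of Assumptions 1 and 5.

**Step 4 (polynomial tails only).** Let $\delta=(\log n)^{-(p-\gamma+1)/2}$ and $m_1=\lceil\delta^{-1/s}\rceil$. Let $\mathcal N$ be a $1/2$-net of the $\hat\Sigma$-unit sphere of $V_{m_1}$, with at most $5^{m_1}$ points. Put $c_*=D(v_0)/(5\max_j\|\tilde\beta_k-\tilde\beta_j\|_{\hat\Sigma})$. For each $h\in\mathcal N\cup\{0\}$, proceed as follows.

- Form (2) with $\tau=(\log n)^{1/2}$, replacing $W$ by $W+\mathrm{span}(h)$ and $v_0$ by $(v_0+c_*h)/\|v_0+c_*h\|_{\hat\Sigma}$.
- Divide the subjects in this region into blocks of size $N=\lceil(\log n)^{(p-\gamma)(1+1/(4s))}\rceil$, and solve (3) in each block.
- Let $M_h$ be the median over blocks of $\langle\bar\beta,v_0+c_*h\rangle_{\hat\Sigma}$.

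Finally, let $\check\beta_k$ minimize $\max_{h\in\mathcal N}|(M_h-M_0)/c_*-\langle\beta,h\rangle_{\hat\Sigma}|$ over $\beta\in V_{m_1}$, and write $\check{\mathcal B}=\{\check\beta_k\}$. Any estimator left undefined by these steps is set to zero.

## 3. Theoretical results

Fix constants $L>1$ and $\Delta>0$.

**Assumption 1.** The loss $\phi$ is convex. Its right derivative satisfies $\sup_u\{\psi(u+1)-\psi(u)\}<\infty$, and $\mathrm{sign}(u)\psi(u)\asymp|u|^\gamma$ as $|u|\to\infty$, for some $\gamma\in[0,1]$.

**Assumption 2.** The process $X$ is centred Gaussian, its eigenfunctions form a basis, and $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$. Also $|\mu_k|\le L$ and $|\langle\beta_k,\varphi_j\rangle|\le Lj^{-b}$, where $a>1$ and $b>a/2+1$.

**Assumption 3.** We have $K\ge2$ and, for every $k$, $P(Z=k\mid X)\ge1/L$ and

$$
\Delta_k:=\max_{\|v\|_\Sigma=1}\ \min_{j\ne k}|\langle v,\beta_k-\beta_j\rangle_\Sigma|\ge\Delta.
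$$

**Assumption 4.** There is $w(X,Z)\in[1/L,L]$ such that $|E\{\psi(\epsilon+u)\mid X,Z\}-w(X,Z)u|\le Lu^2$ for $|u|\le1$.

**Assumption 5.** For $u\ge0$, $P(|\epsilon|>u\mid X,Z)\le LS(u)$, where either

- (E) $S(u)=\exp\{-(u/\sigma)^\alpha/\alpha\}$ with $\alpha,\sigma>0$, or
- (P) $S(u)=(1+u)^{-p}$ with $p>2\gamma$.

In Assumption 1, least squares has $\gamma=1$, while the check and Huber losses have $\gamma=0$. The decay conditions in Assumption 2 are those of Hall and Horowitz (2007), without their eigenvalue spacing condition. Assumption 3 implies $K\le L$. For two groups, $\Delta_k$ is the standard deviation of $\langle X,\beta_1-\beta_2\rangle$. In general, (5) below gives $\Delta_k\ge\min_{j\ne k}\|\beta_k-\beta_j\|_\Sigma/(K-1)$, so any distinct slopes qualify for some $\Delta$. Assumption 4 is the conditional form of the usual centring and curvature condition of M-estimation. No continuity in $X$ is required of the error laws or membership probabilities.

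Let $\mathcal P$ be the class of all models (1), with any $K$, that satisfy these assumptions for given $(\phi,a,b,L,\Delta,S)$.

**Theorem 1.** *With probability tending to one uniformly over $\mathcal P$, we have $\hat K=K$ and, after relabelling, $\max_k\|\tilde\beta_k-\beta_k\|_\Sigma\le T^{-1/2}$. The same holds for $K=1$, with Assumption 3 omitted.*

Let $\mathcal A=\{\mu_k\}$ and $\mathcal B=\{\beta_k\}$. Let $H$ be the two-sided Hausdorff distance in $\mathbb R$ or $L^2(\mathcal T)$. Put

$$
\kappa=\frac{4\sigma^2}{\Delta^2},\qquad \ell_n=\frac1\alpha\Big(\frac{2\log n}{\kappa}\Big)^{\alpha/2},
$$

and define the following rates.

| Tail | Intercepts, $r_n^\mu$ | Slopes, $r_n^\beta$ |
|---|---|---|
| (E), $\alpha>2$ | $n^{-1/2}$ | $n^{-(2b-1)/(2a+4b)}$ |
| (E), $\alpha=2$ | $n^{-1/(2+\kappa)}$ | $n^{-(2b-1)/\{2a+4b+\kappa(a+2b-1)\}}$ |
| (E), $\alpha<2$ | $\exp(-\ell_n)$ | $\exp(-\omega\ell_n)$ |
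| (P) | $(\log n)^{-(p-\gamma)/2}$ | $(\log n)^{-\omega(p-\gamma+1)/2}$ |

**Theorem 2.** *The following hold with probability tending to one uniformly over $\mathcal P$.*

*(i) Under (E), for each fixed $\iota\in(0,1)$, $H(\hat{\mathcal A},\mathcal A)\le(r_n^\mu)^{1-\iota}$ and $H(\hat{\mathcal B},\mathcal B)\le(r_n^\beta)^{1-\iota}$.*

*(ii) Under (P), for some constant $C$, $H(\hat{\mathcal A},\mathcal A)\le Cr_n^\mu$ and $H(\check{\mathcal B},\mathcal B)\le Cr_n^\beta$.*

**Theorem 3.** *Suppose that $L\ge L_0$, where $L_0$ depends only on $(\phi,a,b,\Delta,S)$. Under (E), for every $\iota>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\mathcal A_n}\ \sup_{\mathcal P}P\{H(\mathcal A_n,\mathcal A)\ge(r_n^\mu)^{1+\iota}\}\ge\tfrac12,
$$

$$
\liminf_{n\to\infty}\ \inf_{\mathcal B_n}\ \sup_{\mathcal P}P\{H(\mathcal B_n,\mathcal B)\ge(r_n^\beta)^{1+\iota}\}\ge\tfrac12,
$$

*where the infima are over all estimators. Under (P), the same holds with thresholds $cr_n^\mu$ and $cr_n^\beta$, for some $c>0$.*

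*These bounds hold on the subclass with $K=3$ and unimodal conditional error densities. For least squares they also hold on the subclass with $K=2$, unimodal conditional error densities, and $Z$ independent of $X$.*

The rates reflect a balance. About $ne^{-\tau^2/2}$ subjects have leverage $\tau$, and for them the regression values are about $\tau\Delta$ apart. Probability mass halfway between two regression values can be attributed to either group, which leaves an ambiguity governed by $S(\tau\Delta/2)$. Theorem 3 shows that no method can remove it.

For example, sub-Gaussian errors with $\Delta=2\sigma$ give the intercept rate $n^{-1/3+o(1)}$. Under a tail bound of $t_3$ type, the rate is $(\log n)^{-1}$ for mean regression and $(\log n)^{-3/2}$ for median regression. A robust loss therefore does not restore a polynomial rate.

The last result explains why Step 2 discards most subjects. It concerns the procedure of Li et al. (2021), applied to fully observed curves. For each $K$, that procedure minimizes the average loss over partitions and over regressions on $m_n$ principal components. Its BIC adds to the logarithm of this minimum a penalty that tends to zero for each fixed $K$.

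**Proposition 1.** *Let $\phi(u)=u^2$, $m_n\to\infty$ and $m_n/n\to0$. Let $X$ satisfy Assumption 2, and let $X$, $Z$ and $\epsilon\sim N(0,1)$ be independent.*

*(i) If $Y=\epsilon$, the BIC selects one group with probability tending to zero.*

*(ii) If there are two equally likely groups with zero intercepts and slopes $\pm\lambda_1^{-1/2}\varphi_1$, the two-group estimator is inconsistent.*

## 4. Discussion

Under conditional centring and a tail bound, the worst-case accuracy of clusterwise functional regression is set by the tails of the predictor relative to those of the errors. One K-means step on the right curves attains it.

Several restrictions remain. The exponents are specific to a Gaussian predictor. Some condition of this kind is unavoidable: if the first principal component score is bounded, Lemma 3 gives different intercepts with the same law of $(X,Y)$. We have not treated discretely observed curves, unknown $(a,b)$, or error scales that are unbounded or approach zero. Finally, suppose that $K=2$ is known, or that $Z$ is known to be independent of $X$. Theorem 2 still applies, but we have proved its optimality in these smaller models only for least squares.

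## Appendix A. Proofs

The constants $c,C>0$ depend only on $(\phi,a,b,L,\Delta,S)$. All statements are for large $n$, uniformly over $\mathcal P$. Note that $s>a+1/2>3/2$.

The increment $\psi(\epsilon+u)-\psi(\epsilon)$ has the sign of $u$ and size at most $C(1+|u|)$. Assumption 4 therefore gives, for all real $u$,

$$
|E\{\psi(\epsilon+u)\mid X,Z\}-wu|\le Cu^2,\qquad E[\{\psi(\epsilon+u)-\psi(\epsilon)\}^2\mid X,Z]\le C(|u|+u^2). \tag{4}
$$

We also use an argument of Bang (1951). For unit vectors $e_1,\dots,e_J$ in an inner product space, their span contains a unit vector $v$ with

$$
|\langle v,e_j\rangle|\ge1/J\quad\text{for all }j. \tag{5}
$$

To see this, choose signs $s_j$ that maximize the norm of $y=\sum s_je_j$. Changing one sign cannot increase the norm, so $s_j\langle y,e_j\rangle\ge1$. Since $\|y\|\le J$, we may take $v=y/\|y\|$.

### A.1. Principal components

**Lemma 1.** *Let $\bar m=\lceil n^{1/(2s)}\rceil$. With probability tending to one, the following hold for all $m\le\bar m$ and all $k$.*

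*(i) For $g,h\in V_m$, $|\langle g,h\rangle_{\hat\Sigma}-\langle g,h\rangle_\Sigma|\le n^{-c}\|g\|_\Sigma\|h\|_\Sigma$ and $\|h\|\le Cm^{a/2}\|h\|_{\hat\Sigma}$.*

*(ii) $\|\beta_k-\Pi_m\beta_k\|\le Cm^{1/2-b}$ and $\|\beta_k-\Pi_m\beta_k\|_\Sigma\le Cm^{-s}$.*

*Proof.* Put $\Gamma=\hat\Sigma-\Sigma$. Gaussian moment bounds give $E\|\Gamma\|_{\rm op}^2\le C/n$ and $E\|\Gamma\varphi_j\|^2\le C\lambda_j/n$. Since $\sum j^{a/2-b}<\infty$, Markov's inequality shows that, with probability tending to one,

$$
\|\Gamma\|_{\rm op}+\sum_jj^{-b}\lambda_j^{-1}\|\Gamma\varphi_j\|\le n^{-1/2}\log n.
$$

As $a<s$, we have $\|\Gamma\|_{\rm op}\le n^{-c}\bar m^{-a}$. Weyl's inequality gives $\hat\lambda_j\asymp j^{-a}$ for $j\le\bar m+1$, and (i) follows.

Let $\Pi^\perp=I-\Pi_m$. For $j\le cm$ we have $\lambda_j\ge2\hat\lambda_{m+1}$. The identity $(\lambda_j-\hat\Sigma)\Pi^\perp\varphi_j=-\Pi^\perp\Gamma\varphi_j$ then gives $\|\Pi^\perp\varphi_j\|\le2\lambda_j^{-1}\|\Gamma\varphi_j\|$. Splitting the expansion of $\beta_k$ at $cm$, we obtain

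$$
\|\Pi^\perp\beta_k\|\le Cn^{-1/2}\log n+Cm^{1/2-b}\le Cm^{1/2-b},
$$

because $b-1/2<s$. Finally, $\|\Pi^\perp\beta_k\|_\Sigma^2\le(\hat\lambda_{m+1}+\|\Gamma\|_{\rm op})\|\Pi^\perp\beta_k\|^2\le Cm^{-2s}$. ∎

### A.2. Proof of Theorem 1

Condition on the first part of the sample, on the event of Lemma 1. The grid has $n^{o(1)}$ points, and each half-space in Step 1 has probability $n^{-o(1)}$. By Hoeffding's inequality, with probability tending to one, every fraction in Step 1 is within $n^{-1/4}$ of the corresponding conditional probability. By Lemma 1, there are $\beta_k'\in\mathcal G$ with $\|\beta_k'-\beta_k\|_\Sigma\le CT^{-3/2}$.

For nonzero $v$, put $\xi=\langle X,v\rangle/\|v\|_\Sigma$. For any $h$,

$$
\langle X,h\rangle=\xi\,\langle v,h\rangle_\Sigma/\|v\|_\Sigma+\xi', \tag{6}
$$

where $\xi'$ is centred normal, independent of $\xi$, with variance at most $\|h\|_\Sigma^2$. The half-space for $v$ is $\{\xi\ge T'\}$, with $T/2\le T'\le2T$.

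By (6), the conditional mean of $|\langle X,\beta_k'-\beta_k\rangle|$ on any of these half-spaces is $O(T^{-1/2})$. Hence the conditional probability of $|Y-\langle X,\beta_k'\rangle|\le T^{1/4}$ is at least $1/L-o(1)$. So $\beta_k'$ is retained.

Now let $\beta\in\mathcal G$ satisfy $\|\beta-\beta_k\|_\Sigma>T^{-1/2}$ for every $k$. Apply (5) to the normalized vectors $\beta-\beta_k'\in V_T$, and round the result to the grid. This gives a nonzero $v\in\mathcal G$ with

$$
|\langle v,\beta-\beta_k\rangle_\Sigma|\ge\|v\|_\Sigma\|\beta-\beta_k\|_\Sigma/(2K)\quad\text{for all }k.
$$

On its half-space, (6) gives $\min_k|\langle X,\beta-\beta_k\rangle|\ge T^{1/2}/(8K)$, except with conditional probability at most $Ce^{-cT^2}$. The conditional probability of $|Y-\langle X,\beta\rangle|\le T^{1/4}$ is thus at most $Ce^{-cT^2}+LS(cT^{1/2})=o(1/\log T)$. So $\beta$ is rejected.

The retained candidates therefore lie in the $K$ balls of $\Sigma$-radius $T^{-1/2}$ about the $\beta_k$, and each ball contains at least one. The centres are at least $\Delta$ apart. A maximal $T^{-1/4}$-separated subset takes exactly one point from each ball. ∎

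### A.3. Proof of Theorem 2

Condition on the first two parts, on the events of Lemma 1 and Theorem 1, and fix $k$. Let $B(u)$ be the supremum over $\mathcal P$ of the essential supremum of $E\{(1+|\epsilon|)^\gamma1(|\epsilon|>u)\mid X,Z\}$. This function is nonincreasing. Integrating the tail bound gives, as $u\to\infty$,

$$
B(u)\le\exp\{-(1+o(1))(u/\sigma)^\alpha/\alpha\}\ \text{ under (E)},\qquad B(u)\le Cu^{\gamma-p}\ \text{ under (P)}. \tag{7}
$$

**Lemma 2.** *Let $W\subset V_{\bar m}$ have dimension at most $K$ and contain every $\tilde\beta_k-\tilde\beta_j$. Let $v_0,\dots,v_q$ be a $\hat\Sigma$-orthonormal basis of $W$ with $D(v_0)\ge\Delta/2$. Let $(\log n)^{3/8}\le\tau\le(2\log n)^{1/2}$ and $\log\log n\le N\le n$. Put*

$$
u_*=\tau D(v_0)/2-(\log n)^{0.35},\qquad B=B(u_*),\qquad\delta_N=N^{-1/2}\log^2N,
$$

*and suppose that $B\le N^{-s/(2s+1)}$. Let $(\hat\mu,\bar\beta)$ solve (3) for $N'\asymp N$ independent subjects drawn from the conditional law given $X\in R$. Then, with probability at least $1-C/\log^4N$,*

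$$
|\hat\mu-\mu_k|\le C(B+\delta_N), \tag{8}
$$

$$
|\langle\bar\beta,v_0\rangle_{\hat\Sigma}-\langle\beta_k,v_0\rangle_\Sigma|\le C(B+\delta_N)/\tau+Cn^{-c}, \tag{9}
$$

$$
\|\Pi_{m'}\bar\beta-\beta_k\|\le CN^{-(2b-1)/(2a+4b)}\log^2N. \tag{10}
$$

*Proof.* Expectations are conditional on $X\in R$. Write $\|\cdot\|_R$ for the corresponding $L^2$ norm and $\mathbb P$ for the average over the $N'$ subjects.

*The design on $R$.* By Lemma 1, the Gaussian vector $(\langle X,v_l\rangle)_{l\le q}$ has unconditional covariance $I+O(n^{-c})$. On $R$ its density is therefore within a factor $1+o(1)$ of the standard normal density. In particular, $P(X\in R)\asymp1-\Phi(\tau)$.

Write any $h$ as $\sum_lc_lv_l+h^\perp$, with $h^\perp$ being $\Sigma$-orthogonal to $W$. Then $\langle X,h^\perp\rangle$ is normal and independent of that vector. Under the standard normal law restricted to (2), the coordinates are independent and symmetric. Hence every $g(x)=\mu+\langle x,h\rangle$ satisfies

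$$
\|g\|_R^2\asymp\mu^2+\tau^2c_0^2+\sum_{l\ge1}c_l^2+\|h^\perp\|_\Sigma^2 .
$$

Since $\langle h,v_0\rangle_\Sigma=c_0+O(n^{-c}\|h\|_\Sigma)$, it follows that

$$
|\mu|+\|h\|_\Sigma+\tau|\langle h,v_0\rangle_\Sigma|\le C\|g\|_R,\qquad E|g|^j\le C_j\|g\|_R^j\quad(j\ge1). \tag{11}
$$

*The assignments.* Apply the same decomposition to $\tilde\beta_j-\beta_j$, whose $\Sigma$-norm is at most $T^{-1/2}$. It shows that

$$
\max_j|\mu_j+\langle X,\beta_j-\tilde\beta_j\rangle|\le C(\log n)^{1/3} \tag{12}
$$

except with probability at most $n^{-4}$. Where (12) fails, redefine $A=1(Z=k)$. This changes the estimator with probability $O(n^{-3})$.

On $R$ we have $|\langle X,\tilde\beta_k-\tilde\beta_j\rangle|\ge\tau D(v_0)-C$ for $j\ne k$. If (12) holds and $|\epsilon|\le u_*$, then $|Y-\langle X,\tilde\beta_Z\rangle|$ is less than half this bound, so $A=1(Z=k)$.

Put $e=Y-\mu_k-\langle X,\beta_k\rangle$. If $Z=k$, then $e=\epsilon$. If $A=1$ and $Z\ne k$, then $|\epsilon|>u_*$, and the assignment rule gives $|e|\le|\epsilon|+C(\log n)^{1/3}\le2|\epsilon|$. In summary,

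$$
A=1(Z=k)\ \text{ if }|\epsilon|\le u_*,\qquad |e|\le2|\epsilon|\ \text{ if }A=1\text{ or }Z=k. \tag{13}
$$

*The mean score.* Let $z(x)\in\mathbb R^d$ be a $\|\cdot\|_R$-orthonormal basis of the affine functions with slope in $V_m+W$. Thus $m\le d\le CN^{1/(2s)}$. Let $\beta^*$ be the $\Sigma$-orthogonal projection of $\beta_k$ onto $V_m+W$, and put $r(x)=\langle x,\beta_k-\beta^*\rangle$. By Lemma 1,

$$
\|r\|_R=\|\beta_k-\beta^*\|_\Sigma\le Cm^{-s}\le CN^{-1/2}.
$$

Parametrize the fit as $\mu_k+\langle x,\beta^*\rangle+\theta^\top z(x)$, and put $g_\theta=r-\theta^\top z$. A subgradient of the averaged objective is $-U(\theta)$, where $U(\theta)=\mathbb P\{Az\psi(e+g_\theta)\}$. We work on the ball $|\theta|\le\varrho:=(d/N)^{1/2}\log^3N$. Note that $B+\delta_N=o(\varrho)$ and $\varrho^2\le N^{-1/2}$.

Let $J=E\{1(Z=k)w(X,Z)zz^\top\}$. Its eigenvalues lie in $[L^{-2},L]$. By (13),

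$$
|A-1(Z=k)|\,|\psi(e+g_\theta)|\le C(1+|g_\theta|)(1+|\epsilon|)^\gamma1(|\epsilon|>u_*).
$$

Multiply by $|y^\top z|$ for an arbitrary unit vector $y$ and take expectations. By (11), replacing $A$ by $1(Z=k)$ changes $EU(\theta)$ by $O(B)$ in Euclidean norm. Then (4) and (11) give

$$
EU(\theta)=-J\theta+O(B+\|r\|_R+\|g_\theta\|_R^2)=-J\theta+O(B+N^{-1/2}). \tag{14}
$$

*The fluctuations.* Put $\zeta=(\mathbb P-E)\{Az\psi(e)\}$. By (13) and Assumption 5, $E\{A\psi^2(e)\mid X\}\le C$, so $\mathrm{Cov}(\zeta)\preceq CI/N$. Consider the functions

$$
A\,(y^\top z)\{\psi(e+g_\theta)-\psi(e)\},\qquad|y|=1,\quad|\theta|\le\varrho.
$$

By (4), (11) and (13), their second moments are at most $C\varrho$. They have the envelope $F=C|z|(1+|r|+\varrho|z|)$, and $(EF^j)^{1/j}\le C_jd^{1/2}$ for every $j$. Since $\psi$ is monotone, each is a product of members of two VC-subgraph classes of index $O(d)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). The uniform $L^2$ covering numbers at radius $x\|F\|_2$ are therefore at most $(C/x)^{Cd}$.

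For a class with such covering numbers and second moments at most $\varsigma^2\le EF^2$, Corollary 5.1 of Chernozhukov et al. (2014) states that

$$
E\sup_f|(\mathbb P-E)f|\le C\Big\{\varsigma\Big(\frac{d\mathcal L}{N'}\Big)^{1/2}+\frac{d\mathcal L}{N'}\big(E\max_iF_i^2\big)^{1/2}\Big\},\qquad\mathcal L=\log\frac{C\|F\|_2}{\varsigma}.
$$

Here the bound is at most $C_j\{(d\varrho/N)^{1/2}+d^{3/2}N^{1/j-1}\}\log N$. Because $s>3/2$, this is $O(N^{-1/2-c})$ for a large fixed $j$. Markov's inequality and (14) show that, with probability $1-O(N^{-c})$,

$$
\sup_{|\theta|\le\varrho}|U(\theta)-\zeta+J\theta|\le C(B+N^{-1/2}). \tag{15}
$$

*Conclusion.* Put $\theta_0=J^{-1}\zeta$. For any fixed linear map $\Lambda$ into a Euclidean space, of rank at most $j$ and norm at most $C$, Chebyshev's inequality gives

$$
P(|\Lambda\theta_0|>j^{1/2}\delta_N)\le C/\log^4N. \tag{16}
$$

Taking $\Lambda=I$, we may assume that $|\theta_0|=o(\varrho)$. By (15), $(\theta-\theta_0)^\top U(\theta)<0$ on the sphere $|\theta-\theta_0|=C_1(B+\delta_N)$, if $C_1$ is large. By convexity, minimizers $\hat\theta$ exist and all lie inside this sphere. Thus, outside the event in (16),

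$$
|\Lambda\hat\theta|\le C(B+j^{1/2}\delta_N).
$$

Write $\theta^\top z=\mu+\langle\cdot,h\rangle$. By (11) and Lemma 1, the maps sending $\theta$ to $\mu$, to $\tau\langle h,v_0\rangle_\Sigma$, and to $\Pi_{m'}h$ with the $\hat\Sigma$-norm are bounded. The first gives (8). The second gives (9), by Lemma 1(i), because $\langle\beta_k-\beta^*,v_0\rangle_\Sigma=0$ and $\|\bar\beta\|_\Sigma\le C$.

For the third, note that $\|\beta^*-\Pi_m\beta_k\|_{\hat\Sigma}\le CN^{-1/2}$ and $B\le(m'/N)^{1/2}$. Hence $\|\Pi_{m'}(\bar\beta-\beta_k)\|_{\hat\Sigma}\le C(m')^{1/2}\delta_N$. Lemma 1 now bounds the left side of (10) by $C(m')^{(a+1)/2}\delta_N+C(m')^{1/2-b}$, as required. ∎

*Analysis of Steps 2 and 3.* Take a vector attaining $\Delta_k$ and project it $\Sigma$-orthogonally onto $W$. This preserves its inner products with the pilot differences and does not increase its norm. Hence $D(v_0)\ge\Delta-o(1)$.

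The number of subjects in $R$ is of order $N$, except with probability at most $2e^{-cN}$. Along the dyadic grid, these probabilities and those in Lemma 2 sum to $o(1)$. Let $B_N$ be the value of $B$ at $\tau_N$. We may thus assume that (8) and (10) hold at every grid point with $B_N\le N^{-s/(2s+1)}$.

The sequence $B_N$ is nondecreasing, and both thresholds decrease along the grid. Suppose that a grid point $N_*$ satisfies $B_{N_*}\le c\vartheta^\mu_{N_*}$, with $c$ small. Then $|\hat\mu_{k,N}-\mu_k|\le\vartheta_N^\mu$ for all $N\le N_*$. Step 3 therefore selects some $N\ge N_*$, and

$$
|\hat\mu_k-\mu_k|\le3\vartheta^\mu_{N_*}.
$$

In the same way, $B_{N_*}\le N_*^{-s/(2s+1)}$ implies $\|\hat\beta_k-\beta_k\|\le3\vartheta^\beta_{N_*}$.

Under (E), (7) and $\tau_N^2=(2+o(1))\log(n/N)$ give

$$
\log(1/B_N)\ge(1-o(1))\,\alpha^{-1}\{2\log(n/N)/\kappa\}^{\alpha/2}.
$$

For $\chi\in\{1/2,\ s/(2s+1)\}$, define

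$$
x_n(\chi)=\begin{cases}\chi\log n,&\alpha>2,\\ \chi\log n/(1+\kappa\chi),&\alpha=2,\\ \ell_n,&\alpha<2.\end{cases} \tag{17}
$$

Then $r_n^\mu=e^{-x_n(1/2)}$ and $r_n^\beta=e^{-\omega x_n(s/(2s+1))}$. In each case, a grid point with $\chi\log N_*=(1-\iota/2)x_n(\chi)+O(1)$ satisfies $B_{N_*}\le N_*^{-\chi}$. Since $(2b-1)/(2a+4b)=\omega s/(2s+1)$, part (i) follows.

Under (P), $B_N\le Cr_n^\mu$ for $N\le n^{1/2}$. Let $N_*$ be the largest grid point with $c\vartheta^\mu_{N_*}\ge Cr_n^\mu$. Then $N_*\le n^{1/2}$ and $\vartheta_{N_*}^\mu\asymp r_n^\mu$. This proves the intercept bound in (ii).

*Analysis of Step 4.* The number $c_*$ lies in $[c,1/5]$. Each normalized direction has $D$-value at least $2D(v_0)/3\ge\Delta/2$. The block size gives $B\le Cr_n^\mu\le N^{-s/(2s+1)}$ and $\delta_N\le r_n^\mu$. By (9), each block estimates $\langle\beta_k,v_0+c_*h\rangle_\Sigma$ within $C\delta$, with probability at least $3/4$.

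Each region has probability $n^{-1/2+o(1)}$. By binomial tail bounds, it contains at least $n^{1/3}$ blocks and its median is accurate to $C\delta$, except with probability at most $2\exp(-cn^{1/3})$. Since $m_1$ is at most a power of $\log n$, this holds simultaneously for all $h$ with probability tending to one.

By Lemma 1, the final objective of Step 4 is then at most $C\delta$ at $\Pi_{m_1}\beta_k$, and hence also at $\check\beta_k$. The net property gives $\|\check\beta_k-\Pi_{m_1}\beta_k\|_{\hat\Sigma}\le C\delta$. Therefore

$$
\|\check\beta_k-\beta_k\|\le Cm_1^{a/2}\delta+Cm_1^{1/2-b}\le C\delta^\omega=Cr_n^\beta.\qquad∎
$$

### A.4. Proof of Theorem 3

Constants in this subsection do not depend on $L$. Take $\lambda_j=j^{-a}$ and put $\xi=\langle X,\varphi_1\rangle\sim N(0,1)$.

*The reference density.* Write $[y]=(1+y^2)^{1/2}$. Under (E), fix $\alpha'$ with $\max(\alpha-1,0)<\alpha'<\alpha$, and take the density proportional to $\exp\{-([y]/\sigma)^\alpha/\alpha-[y]^{\alpha'}\}$. Under (P), take the density proportional to $[y]^{-p-1}$.

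By Assumption 1 and continuity, some translate $f$ of this density has $\int\psi f=0$. The function $\Psi(v)=\int\psi(y+v)f(y)\,dy$ satisfies $|\Psi(v)|\le C|v|$. All translates of $f$ by at most one have tail probabilities bounded by $CS$. Also $|(\log f)''(y)|\le C(1+|y|)^\alpha$, where we read $\alpha=0$ under (P). Taylor's formula gives

$$
\mathrm{KL}\{f(\cdot-v),f\}\le Cv^2(1+|v|)^\alpha. \tag{18}
$$

Let $\pi\ge c$. Call $f_*=\pi f(\cdot-\eta)+\nu$ *admissible* if $\nu$ is $C^2$ with compact support and

$$
|\nu|\le\tfrac\pi2f(\cdot-\eta),\qquad|\nu'|\le\tfrac\pi2|f'(\cdot-\eta)|,\qquad\int(1+|y-\eta|)^\gamma|\nu''(y)|\,dy\le1.
$$

Say that $f_*$ is *centred at* $\eta'$ if $\int\psi(y-\eta')f_*(y)\,dy=0$.

Suppose that $f_*$ is admissible and centred at $\eta'$, with $|\eta'-\eta|\le1$. Let $\tilde f$ be the density proportional to $f_*(\cdot+\eta')$. It is unimodal, and lies between $1/3$ and $3$ times $f(\cdot+\eta'-\eta)$. The map $v\mapsto\int\psi(y)\tilde f(y-v)\,dy$ vanishes at zero and has a bounded second derivative on $[-1,1]$. Its derivative at zero is $\int\tilde f\,d\psi\asymp1$. Hence $\tilde f$ satisfies Assumptions 4 and 5 when $L$ is large.

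For constants $u_0,c_0,C_0$ to be chosen, put

$$
\eta_1=0,\qquad\eta_2=\Delta\xi,\qquad\eta_3=20u_0+2\Delta\xi,\qquad u=\Delta|\xi|/2,
$$

and

$$
G(u)=\begin{cases}c_0\exp\{-(u/\sigma)^\alpha/\alpha-C_0u^{\alpha'}\}&\text{under (E)},\\ c_0(1+u)^{\gamma-p}&\text{under (P)}.\end{cases}
$$

**Lemma 3.** *There are constants $u_0,c_0,C_0$ and probabilities $\pi_1(\xi),\pi_2(\xi),\pi_3(\xi)\ge c$ with the following property. For every $\xi$ and every real $g$ with $|g|\le G(u)$, there are admissible $f_k=\pi_kf(\cdot-\eta_k)+\nu_k$ such that $\nu_1+\nu_2+\nu_3=0$ and $f_1,f_2,f_3$ are centred at $\eta_1+g$, $\eta_2+g$ and $\eta_3$.*

*Proof.* Fix a symmetric $C^2$ density $\rho$ supported on $[-1,1]$, and let $\rho_{y,w}=w^{-1}\rho\{(\cdot-y)/w\}$. We choose $u_0$ large, then $C_0$ large, then $c_0$ small.

Suppose first that $u\ge u_0$. Take $w=1$ under (E) and $w=u/4$ under (P). Set

$$
c_+=\int\psi(u+y)\rho_{0,w}(y)\,dy,\qquad c_-=-\int\psi(-u+y)\rho_{0,w}(y)\,dy.
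$$

Both are of order $u^\gamma$. Of groups 1 and 2, call the one with the smaller $\eta_k$ lower and the other upper. Put

$$
\pi_{\rm low}=\frac{2c_+}{3(c_++c_-)},\qquad\pi_{\rm up}=\frac{2c_-}{3(c_++c_-)},\qquad\pi_3=\frac13.
$$

These weights do not depend on $g$. Let $\nu_3=0$ and

$$
\nu_{\rm low}=-\nu_{\rm up}=\theta\,\rho_{(\eta_1+\eta_2)/2+g,\,w},\qquad\theta=-\frac{2\Psi(-g)}{3(c_++c_-)}.
$$

The two centring equations are $\pi_{\rm low}\Psi(-g)+\theta c_+=0$ and $\pi_{\rm up}\Psi(-g)+\theta c_-=0$. Both hold.

It remains to check admissibility. We have $|\theta|\le CG(u)u^{-\gamma}$. The support of the perturbation lies at distances between $u-w-1$ and $u+w+1$ from both $\eta_1$ and $\eta_2$. At these distances, $f$ and $|f'|$ are at least $cG(u)/c_0$ under (E). Under (P) they are of orders $u^{-p-1}$ and $u^{-p-2}$. The perturbation and its first two derivatives are bounded by $C|\theta|/w$, $C|\theta|/w^2$ and $C|\theta|/w^3$. Admissibility follows for small $c_0$.

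Suppose now that $u<u_0$, and take all weights equal to $1/3$. Here $|\eta_2|<2u_0$ and $16u_0<\eta_3<24u_0$. The densities $\rho_{10u_0,1}$ and $\rho_{30u_0,1}$ lie on opposite sides of $\eta_3$. Some convex combination $\rho_*$ of them therefore has $\int\psi(y-\eta_3)\rho_*(y)\,dy=0$.

For $k=1,2$, the integral $I_k=\int\psi(y-\eta_k-g)\rho_*(y)\,dy$ is at least $c$. Put

$$
\nu_k=-\frac{\Psi(-g)}{3I_k}\rho_*\quad(k=1,2),\qquad\nu_3=-\nu_1-\nu_2.
$$

All three centring equations hold. On the support of $\rho_*$, each $f(\cdot-\eta_k)$ and $|f'(\cdot-\eta_k)|$ is bounded below. Admissibility again follows for small $c_0$. ∎

*The competing models.* Let $g(x)=\mu+\langle x,h\rangle$, where $|\mu|\le1$, $h\perp\varphi_1$ and $|\langle h,\varphi_j\rangle|\le Cj^{-b}$. We build a model with regression functions $\eta_1+g$, $\eta_2+g$ and $\eta_3$.

- Where $|g(x)|\le G(u)$, let the $f_k$ of Lemma 3 be the joint density of $(Z,Y)$ given $X=x$.
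- Elsewhere, use the weights $\pi_k(\xi)$ and the error density $f$.

Taking $v=\varphi_1$ shows that $\Delta_k\ge\Delta$. The model thus belongs to $\mathcal P$ when $L\ge L_0$.

Let $P_g$ be its law of $(X,Y)$. In the first case above, the conditional law of $Y$ is exactly that under $P_0$. By (18) and convexity of the divergence,

$$
\mathrm{KL}(P_g,P_0)\le C\,E\big[g(X)^2(1+|g(X)|)^\alpha\,1\{|g(X)|>G(u)\}\big]. \tag{19}
$$

Put $Q(\delta)=P\{G(u)<\delta\}$. For small $\delta$, the normal tail bound gives $Q(\delta)\le\exp[-2\{G^{-1}(\delta)\}^2/\Delta^2]$. Consequently,

$$
\log\frac1{Q(\delta)}\ge(1+o(1))\frac\kappa2\Big(\alpha\log\frac1\delta\Big)^{2/\alpha}\ \text{ under (E)},\qquad Q(cr_n^\mu)\le n^{-2}\ \text{ under (P)}. \tag{20}
$$

The first bound is for $\delta\to0$, and the second is for a small constant $c$.

*Intercepts.* Take $g\equiv\delta$. With $x_n$ as in (17), let $\delta=\exp\{-(1+\iota/2)x_n(1/2)\}$ under (E), and $\delta=cr_n^\mu$ under (P). By (19) and (20),

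$$
n\,\mathrm{KL}(P_g,P_0)\le Cn\delta^2Q(\delta)\to0.
$$

The laws of the two samples therefore merge in total variation. Their intercept sets are at Hausdorff distance $\delta$. So every estimator errs by at least $\delta/2$, with probability at least $1/2-o(1)$, under one of the two models.

*Slopes.* Let $\delta=\exp\{-(1+\iota/2)x_n(s/(2s+1))\}$ under (E), and $\delta=cr_n^\mu/(3\sqrt{\log n})$ under (P). Put $m=\lceil\delta^{-1/s}\rceil$. For $e\in\{-1,1\}^m$, let

$$
h_e=\delta m^{-1/2}\sum_{j=m+1}^{2m}e_{j-m}\,j^{a/2}\varphi_j,\qquad g_e(x)=\langle x,h_e\rangle.
$$

The coefficients of $h_e$ are at most $Cj^{-b}$. The variable $g_e(X)/\delta$ is standard normal and independent of $\xi$. Split (19) according to whether its absolute value exceeds $3\sqrt{\log n}$. Together with (20), this gives

$$
n\,\mathrm{KL}(P_{g_e},P_0)\le Cn\delta^2\{Q(3\delta\sqrt{\log n})+n^{-2}\}=o(m).
$$

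By the Varshamov–Gilbert bound, there are at least $2^{m/8}$ sign vectors with pairwise Hamming distances at least $m/8$. The corresponding slope sets $\{h_e,\ \Delta\varphi_1+h_e,\ 2\Delta\varphi_1\}$ have pairwise Hausdorff distances at least $c\delta m^{a/2}\ge c\delta^\omega$. The divergence of each sample law from the reference law is of smaller order than the logarithm of the number of models. By Fano's inequality (Tsybakov, 2009, Chapter 2), every estimator errs by at least $c\delta^\omega/2$, with probability $1-o(1)$, under one of them. This is the claimed bound.

*Two groups and least squares.* Keep only groups 1 and 2, with weights $1/2$. If $u\ge u_0$, let $y_0=(\eta_1+\eta_2)/2$ and take $w$ as in Lemma 3. If $u<u_0$, let $y_0=10u_0$ and $w=1$. For $|g|\le G(u)$, put

$$
\nu_1=-\nu_2=\frac{g}{2w}\big(\rho_{y_0+w/2,\,w/2}-\rho_{y_0-w/2,\,w/2}\big).
$$

Then $\int\nu_1=0$ and $\int y\nu_1(y)\,dy=g/2$. The weights stay at $1/2$, so $Z$ is independent of $X$, and the group means become $\eta_1+g$ and $\eta_2-g$. The bounds on $f$ and $f'$ in Lemma 3, with $\gamma=1$, give admissibility.

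Where $|g|>G(u)$, shift the two densities by $g$ and $-g$. Then (19) holds again. The preceding two arguments apply to the intercept sets $\{0\}$ and $\{\delta,-\delta\}$, and to the slope sets $\{h_e,\ \Delta\varphi_1-h_e\}$. ∎

### A.5. Proof of Proposition 1

(i) The one-group fit projects $(Y_i)$ onto a space of dimension $o(n)$ that is independent of the errors. Its mean squared residual tends to $1$. Splitting the subjects by the sign of $Y_i$ and fitting the constants $\pm(2/\pi)^{1/2}$ gives a mean squared residual tending to $1-2/\pi$. The penalties vanish, so two groups are preferred to one with probability tending to one.

(ii) Put $\beta=\lambda_1^{-1/2}\varphi_1$ and $\xi=\langle X,\beta\rangle$. After minimizing over partitions, the criterion is

$$
\mathcal Q_n=n^{-1}\sum_i\min_k(Y_i-\mu_k-\langle X_i,\beta_k\rangle)^2.
$$

With probability tending to one, $\mathcal Q_n^{1/2}$ is $C$-Lipschitz in the coefficients. At zero intercepts and slopes $\pm t\beta$, with $t>0$, it converges to the square root of $\mathcal Q(t)=E(|Y|-t|\xi|)^2$. This quadratic is minimized at $t_*=E(|Y||\xi|)$. Strict Jensen's inequality gives $E(|Y|\mid\xi)>|\xi|$. Hence $t_*>1$ and $\mathcal Q(t_*)<\mathcal Q(1)$.

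By Lemma 1, $\Pi_{m_n}\beta\to\beta$ in probability, so the minimum of $\mathcal Q_n$ is at most $\mathcal Q(t_*)+o_p(1)$. If each fitted intercept and slope were within $\iota$ of a true one, then $\mathcal Q_n^{1/2}$ would be at least $\mathcal Q(1)^{1/2}-C\iota-o_p(1)$. For a small fixed $\iota$, that event therefore has probability tending to zero. ∎
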